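# A SHORT CONVERGENCE PROOF FOR THE GOLDSTEIN TYPE PROJECTION METHOD FOR VARIANT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variant variational inequality over a closed convex set $\Omega$ asks for a vector $u^*$ with

$$Q(u^*)\in\Omega,\qquad (v-Q(u^*))^Tu^*\ge 0,\qquad \forall v\in\Omega .$$

B.S. He showed that each step of his projection method reduces both the error and the residue by an explicit factor. His assumptions are that $Q$ is $L$-Lipschitz and $\alpha$-strongly monotone on a ball about $u^*$ containing the starting point, and that the stepsizes exceed $L^2/(2\alpha)$. This paper proves that theorem, with the same assumptions and the same factor, using nothing about the projection except that it is a nearest point. Each of the two estimates comes from a comparison with one other point of $\Omega$. The proof also shows that the error estimate does not need convexity of $\Omega$. An example shows that the residue estimate can fail without it.

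*Key words:* Variant variational inequality, Inverse variational inequality, Projection method.

## 1. Introduction

Let $\Omega\subset R^n$ be closed and convex, and let $P_\Omega[w]$ be the point of $\Omega$ nearest to $w$. For the classical variational inequality

$$u\in\Omega,\qquad (v-u)^TF(u)\ge0,\qquad\forall v\in\Omega, \tag{1}$$

the basic explicit scheme is Goldstein's iteration $u^{k+1}=P_\Omega[u^k-\beta_kF(u^k)]$, see [5]. He [6] gave its counterpart for the variant, or inverse, problem

$$Q(u)\in\Omega,\qquad (v-Q(u))^Tu\ge0,\qquad\forall v\in\Omega, \tag{2}$$

where $Q:R^n\to R^n$. His main result [6, Theorem 1], restated as Theorem 1 below, is a pair of contraction estimates for strongly monotone Lipschitz mappings.

Related methods have since been studied for co-coercive mappings [7], stochastic problems [1], moving sets [4] and general variational inequalities [10]. The analyses in [1,4,6,10] all rest on the variational characterization of the projection: for $p\in\Omega$,

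$$p=P_\Omega[w]\quad\Longleftrightarrow\quad (w-p)^T(v-p)\le0,\quad\forall v\in\Omega. \tag{3}$$

The shortest earlier proof of the theorem known to us is the one in [6]. Its argument reappears, for moving sets, in [4, Lemma 3.1 and Theorem 3.2].

Our aim is a complete proof that uses neither (3) nor any result derived from it. In what follows, $\|\cdot\|$ is the Euclidean norm, $S^*$ is the solution set of (2), assumed nonempty as in [6], and $u^*$ is a fixed element of $S^*$. The set $\Omega$ is closed and convex except in Section 5.

## 2. Motivation and the Method

For $\beta>0$, the scaled residue of (2) is

$$r(u,\beta):=\frac1\beta\big(Q(u)-P_\Omega[Q(u)-\beta u]\big).$$

**Projection method** (He [6]). Choose $u^0\in R^n$. As long as $u^k\notin S^*$, choose $\beta_k>0$ and set

$$u^{k+1}=u^k-r(u^k,\beta_k). \tag{4}$$

The convergence of (4) is governed by the mapping

$$G_\beta(u):=u-\frac1\beta Q(u),$$

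whose Lipschitz constant is estimated by expanding a square. The work lies in passing from $G_\beta$ to the iteration. In [6] this passage depends on four facts:

(a) the characterization (3), which is quoted, and whose usual proof takes a limit along a segment of $\Omega$;

(b) the firm nonexpansiveness of $P_\Omega$, deduced from (a);

(c) the nonexpansiveness of $I-P_\Omega$, deduced from (b);

(d) the projection equation $r(u^*,\beta)=0$, another consequence of (a).

One can also use Moreau's decomposition [8] to view (4) as a forward–backward method [2]. That route quotes (c) and (d) in the language of proximal mappings.

None of these facts will be needed. We observe instead that $u^{k+1}$ is the shortest vector in a certain set, and compare it with other members of that set. For the error, the competitor comes from $Q(u^*)$. For the residue, it comes from the midpoint of two projections.

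Both devices are familiar elsewhere. Comparing a nearest point with the sought solution is used, for instance, in the analysis of iterative hard thresholding [3]. A midpoint together with the parallelogram law is the classical way to prove that nearest points exist and are unique [9]. We have not seen them used for (4).

## 3. A Lemma

The one preliminary is a restatement of the definition of $P_\Omega$.

**Lemma 1.** *For $u\in R^n$ and $\beta>0$, the vector $u-r(u,\beta)$ is the shortest of the vectors*

$$G_\beta(u)+\frac v\beta,\qquad v\in\Omega .$$

*Proof.* The length of such a vector is $\|v-(Q(u)-\beta u)\|/\beta$. It is least for $v=P_\Omega[Q(u)-\beta u]$, and this $v$ gives $u-r(u,\beta)$. $\square$

## 4. Convergence

If $u^0=u^*$, the method takes no step, so we assume $u^0\neq u^*$ from now on. Put

$$S^0(u^*):=\{u\in R^n\mid \|u-u^*\|\le\|u^0-u^*\|\}.$$

**Definition 1.** *Let $L,\alpha>0$. The mapping $Q$ is $L$-Lipschitz, respectively $\alpha$-strongly monotone, on a set $D$ if for all $u,w\in D$*

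$$\|Q(u)-Q(w)\|\le L\|u-w\|,\qquad\text{respectively}\qquad (u-w)^T(Q(u)-Q(w))\ge\alpha\|u-w\|^2 .$$

**Theorem 1** (He [6]). *Let $Q$ be $L$-Lipschitz and $\alpha$-strongly monotone on $S^0(u^*)$, and let $\beta_k>L^2/(2\alpha)$ for all $k$. Then the iterates (4) stay in $S^0(u^*)$, and*

$$\|u^{k+1}-u^*\|\le c_k\|u^k-u^*\|, \tag{5}$$

$$\|r(u^{k+1},\beta_k)\|\le c_k\|r(u^k,\beta_k)\|, \tag{6}$$

*where*

$$c_k=\sqrt{1-\frac{2\alpha}{\beta_k}+\frac{L^2}{\beta_k^2}}<1 .$$

*Proof.* Write $\beta=\beta_k$ and $G=G_\beta$. For $u,w\in S^0(u^*)$, the usual expansion gives

$$\begin{aligned}\|G(u)-G(w)\|^2&=\|u-w\|^2-\frac2\beta(u-w)^T(Q(u)-Q(w))+\frac1{\beta^2}\|Q(u)-Q(w)\|^2\\&\le c_k^2\|u-w\|^2 .\end{aligned} \tag{7}$$

In particular $c_k$ is real, and $c_k<1$ because $\beta>L^2/(2\alpha)$. Suppose inductively that $u^k\in S^0(u^*)$. By Lemma 1,

$$x:=u^{k+1}=G(u^k)+\frac p\beta\qquad\text{with } p\in\Omega .$$

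*The error.* Replace $p$ by $Q(u^*)\in\Omega$, and call the resulting vector $z=G(u^k)+Q(u^*)/\beta$. Then $\|x\|\le\|z\|$ by Lemma 1, and $x^Tu^*\ge z^Tu^*$ by (2) with $v=p$. Since $\|x-u^*\|^2=\|x\|^2-2x^Tu^*+\|u^*\|^2$, it follows that

$$\|x-u^*\|\le\|z-u^*\|=\|G(u^k)-G(u^*)\|\le c_k\|u^k-u^*\| .$$

This is (5). It also gives $x\in S^0(u^*)$, which completes the induction.

*The residue.* By Lemma 1, $y:=x-r(x,\beta)=G(x)+p'/\beta$ with $p'\in\Omega$. Replace both $p$ and $p'$ by their midpoint $m\in\Omega$, obtaining $\bar x=G(u^k)+m/\beta$ and $\bar y=G(x)+m/\beta$. Then $\|x\|\le\|\bar x\|$ and $\|y\|\le\|\bar y\|$ by Lemma 1, while $x+y=\bar x+\bar y$. Since $\|x-y\|^2=2\|x\|^2+2\|y\|^2-\|x+y\|^2$, it follows that

$$\|x-y\|\le\|\bar x-\bar y\|=\|G(u^k)-G(x)\|\le c_k\|u^k-x\| .$$

This is (6), because $x-y=r(u^{k+1},\beta)$ and $u^k-x=r(u^k,\beta)$. $\square$

The other convergence results of [6] now follow quickly.

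**Corollary 1.** *In Theorem 1, suppose that $L^2/(2\alpha)<\beta_L\le\beta_k\le\beta_U<\infty$ for all $k$. Then $u^k$ converges linearly to $u^*$. If $\beta_k\equiv\beta$, then $r(u^k,\beta)$ also converges linearly to zero.*

*Proof.* The quantity $c_k^2$ is a convex function of $1/\beta_k$, and it is less than $1$ at $1/\beta_L$ and at $1/\beta_U$. Hence $\sup_k c_k<1$, and it remains to iterate (5) and (6). $\square$

For a gradient mapping, the factor can be expressed through the Hessian.

**Theorem 2** (He [6]). *Let $q$ be twice continuously differentiable on $S^0(u^*)$, and let $Q=\nabla q$ be monotone there. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the infimum and supremum of the eigenvalues of $\nabla^2q$ over $S^0(u^*)$. If $\beta_k>\lambda_{\max}/2$ for all $k$, then the iterates stay in $S^0(u^*)$ and satisfy (5) and (6) with $c_k$ replaced by*

$$d_k=\max\Big\{\Big|1-\frac{\lambda_{\min}}{\beta_k}\Big|,\ \Big|1-\frac{\lambda_{\max}}{\beta_k}\Big|\Big\}.$$

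*Proof.* Monotonicity gives $\lambda_{\min}\ge0$, so $d_k\le1$. For $u,w\in S^0(u^*)$,

$$G_{\beta_k}(u)-G_{\beta_k}(w)=\int_0^1\Big(I-\frac1{\beta_k}\nabla^2q\big(w+t(u-w)\big)\Big)(u-w)\,dt .$$

The symmetric matrix in the integrand has norm at most $d_k$. Thus the bound (7) holds with $d_k$ in place of $c_k$, and the two comparisons apply unchanged. $\square$

**Corollary 2.** *In Theorem 2, suppose that $\lambda_{\min}>0$ and $\lambda_{\max}/2<\beta_L\le\beta_k\le\beta_U<\infty$ for all $k$. Then the conclusions of Corollary 1 hold.*

*Proof.* The factor $d_k$ is convex in $1/\beta_k$ and less than $1$ at both endpoints, so $\sup_kd_k<1$. $\square$

## 5. An Extension and an Example

This section is not needed for Theorem 1. It records what else the proof of (5) gives: that proof used no convexity, and it tolerates inexact projections.

**Theorem 3.** *Let $\Omega$ be any subset of $R^n$, and let $u^*$ satisfy (2). Let $Q$ be $L$-Lipschitz and $\alpha$-strongly monotone on $R^n$, and let $\beta_k>L^2/(2\alpha)$ and $\varepsilon_k\ge0$. Put $w^k=Q(u^k)-\beta_ku^k$, and suppose that*

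$$u^{k+1}=\frac{p^k-w^k}{\beta_k},\qquad p^k\in\Omega,\qquad \|p^k-w^k\|^2\le\inf_{v\in\Omega}\|v-w^k\|^2+\beta_k^2\varepsilon_k .$$

*Then*

$$\|u^{k+1}-u^*\|^2\le c_k^2\|u^k-u^*\|^2+\varepsilon_k . \tag{8}$$

*If every $\varepsilon_k$ is zero, the assumptions on $Q$ are needed only on $S^0(u^*)$.*

*Proof.* Let $x=u^{k+1}=G_{\beta_k}(u^k)+p^k/\beta_k$, and define $z$ as before. Now $\|x\|^2\le\|z\|^2+\varepsilon_k$, and still $x^Tu^*\ge z^Tu^*$. Hence $\|x-u^*\|^2\le\|z-u^*\|^2+\varepsilon_k$, and the expansion (7) gives (8). If every $\varepsilon_k$ is zero, the iterates stay in $S^0(u^*)$ by induction, so (7) is used only there. $\square$

**Example.** In $R^2$, take

$$\Omega=\{(0,0),\,(2,4),\,(2,-5)\},\qquad Q(u)=u,\qquad \beta_k\equiv2,\qquad\varepsilon_k\equiv0 .$$

Then $u^*=0$ satisfies (2), $L=\alpha=1$, $c_k=1/2$ and $w^k=-u^k$. The first two steps from $u^0=(-8,0)$ are as follows.

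| $k$ | $w^k$ | squared distances to the points of $\Omega$ | $p^k$ | $u^{k+1}$ |
|---|---|---|---|---|
| 0 | $(8,0)$ | $64,\ 52,\ 61$ | $(2,4)$ | $(-3,2)$ |
| 1 | $(3,-2)$ | $13,\ 37,\ 10$ | $(2,-5)$ | $(-1/2,-3/2)$ |

The squared errors are $64$, $13$ and $5/2$, in agreement with (5). The squared residues are $\|u^0-u^1\|^2=29$ and $\|u^1-u^2\|^2=37/2>29/4$, so (6) fails. Convexity therefore cannot simply be dropped from the residue estimate.

Fact (c) fails here too, since

$$\|(w^0-p^0)-(w^1-p^1)\|^2=74>29=\|w^0-w^1\|^2 .$$

Thus our proof of (5) applies to sets for which the key lemma of [6] is false.

**Concluding remark.** Theorems 1 and 2 and their corollaries are due to He, and the expansion (7) is the standard one, which he also uses. The simplification is that facts (a)–(d) and their proofs are replaced by two direct comparisons. The second comparison, applied to an arbitrary pair of points, also proves (c) without passing through (a) or (b).
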